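# Age of Computing in Long M/M/1 Pipelines: Exponential Collapse under a Hard Deadline and a Sharp Threshold for Early Discarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hard deadline, the Age of Computing (AoC) is the age of the latest result that was delivered on time. It has been analyzed for a transmitter followed by a processor, with late tasks served in full and rejected afterwards. We study pipelines of $n$ identical first-come, first-served stages that remove late tasks inside the network. A task is discarded when the time left to its deadline falls to $r$ mean service times for each stage still ahead of it, so $r=0$ means discarding at expiry.

For Poisson arrivals, exponential service and load $\lambda$, there is a sharp threshold at $r=1$. If $r>1$, a deadline of $rn$ gives an average AoC of order $n$ at every load. If $r<1$ and $\lambda\ge1$, the average AoC is at least exponential in $n$ for every deadline. We find the exact exponent for deadlines that are at least $n$ and subexponential in $n$. With discarding at expiry, the average AoC is then $(1+\lambda)^{n+o(n)}$. If $r<1$, $\lambda<1$ and the deadline is $\alpha n$ with $\alpha\ge 1$, the growth is linear for $\alpha>1/(1-\lambda)$ and exponential for $\alpha<1/(1-\lambda)$.

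The collapse for $r<1$ and $\lambda\ge1$ extends to renewal arrivals with an exponential moment and service times with a density and finite variance.

## I. Introduction

A task in an edge or cloud network often crosses many links and processors before it yields a result, and the result may be useless after a deadline. Chen, Zhuang and Yang [1] introduced the Age of Computing (AoC) to measure freshness in this setting. They also defined the computation throughput, the rate of results delivered on time. Their queueing analysis has two stages and serves late tasks to completion. They name longer dependency graphs as a direction for future work.

A real system can remove a task as soon as it expires. This looks like protection against congestion, since every delay is bounded and no server works on an expired task. A single exponential server with a generous deadline is indeed protected: it delivers results at nearly its full rate, however large the load.

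We show that this protection disappears in a long pipeline. A congested stage passes on tasks that have almost no time left, and the following stages spend their effort on tasks that will not finish. For exponential servers at or above capacity, we compute the exponential rate of the resulting collapse. We also find how much earlier tasks must be discarded to prevent it.

### A. Related Work

*1) Freshness under deadlines.* The Age of Information [2] has been studied with packet deadlines at one server [3], [4] and in a two-stage computation and transmission system [5]. Reference [1] gives a general expression for the hard-deadline AoC and approximates it by treating consecutive delays as independent. These papers do not let the number of stages grow.

*2) Queues that discard late tasks.* The single queue with a fixed deadline goes back to Barrer [6]. Kruk, Lehoczky, Ramanan and Shreve [7] show that earliest-deadline-first service with discarding at expiry minimizes the lost work at one server. Their heavy-traffic analysis shows that discarding greatly reduces losses there. With a common relative deadline, their discipline is first-come, first-served (FCFS). Tandems with abandonment in heavy traffic are studied in [8].

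The closest observation is due to Atar and Shadmi [9]. They note that an overloaded node sends jobs downstream very close to their deadlines. They obtain fluid limits for a fixed network by postponing deadlines at each migration, and leave fixed deadlines open.

Intermediate deadlines are an established engineering idea. Our cases $r=0$ and $r=1$ correspond to the ultimate and effective deadlines of Kao and Garcia-Molina [10]. Recent experiments show that early dropping improves the goodput of inference pipelines [11]. We know of no earlier proof of an exponential collapse or of a threshold in $r$.

Without discarding, long tandems are described by last-passage percolation [12], [13]. Discarding destroys that description, but we show that it leaves a usable family of last-passage inequalities on a random region.

### B. Contributions

Time is measured in mean service times, and $w$ is the deadline. Table I summarizes the results for Poisson arrivals and identical exponential servers. The load $\lambda$ and the reserve $r$ are fixed as $n\to\infty$, and

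$$\Gamma=\max_{0\le\theta\le\lambda}\{\log(1+\theta)-r\theta\}.\tag{1}$$

**Table I. Growth of the average AoC in M/M/1 pipelines**

| Reserve | Load | Deadline | Average AoC | Theorem |
|---|---|---|---|---|
| $r<1$ | $\lambda\ge1$ | $w\ge n$, $\log w=o(n)$ | $e^{\Gamma n+o(n)}$ | 2 |
| $r<1$ | $\lambda\ge1$ | any | at least exponential | 4 |
| $r<1$ | $\lambda<1$ | $\alpha n$, $1\le\alpha<1/(1-\lambda)$ | exponential | 3 |
| $r<1$ | $\lambda<1$ | $\alpha n$, $\alpha>1/(1-\lambda)$ | linear | 3 |
| $r>1$ | any | $\alpha n$, $\alpha\ge r$ | linear | 5 |

The second row also holds for G/G/1 pipelines that satisfy Assumption 1 below.

The contrast is equally strong for throughput. Consider an M/M/1 pipeline at load one. With discarding at expiry, a deadline exponential in $n$ is necessary and sufficient to deliver half of the tasks (Theorem 4 and Proposition 1). A deadline of $2n^2$ suffices if it is divided equally among the stages (Proposition 2).

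Section II sets up the model. Sections III and IV treat small and large reserves, and Section V concludes. The appendices contain the proofs.

## II. Age of Computing with Discarding

### A. Definition

Task $k\in\mathbb Z$ arrives at time $\tau_k$, and $X_k=\tau_k-\tau_{k-1}$. It visits stages $1,\dots,n$ in order and requires service $S_{k,i}$ at stage $i$. Each stage has one FCFS server and an unlimited buffer.

**Assumption 1.** All these inter-arrival and service times are positive and independent. The $X_k$ are copies of $X$, where $\mathbb EX=1/\lambda$ and $\mathbb Ee^{\theta X}<\infty$ for some $\theta>0$. The $S_{k,i}$ are copies of $S$, which has a density, mean $1$ and finite variance.

Assumption 1 holds throughout. The pipeline is called M/M/1 if $X$ and $S$ are exponential.

**Definition 1** (Discarding with reserve $r\ge0$). Let

$$w_i=w-r(n-i),\qquad 1\le i\le n,$$

and assume $w_1>0$. A task that is still at stage $i$ at age $w_i$ is discarded, even if it is in service. A task that completes stage $n$ is *valid*.

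Let $a_{k,i}$ indicate that task $k$ completes stage $i$. Starting from $D_{k,0}=\tau_k$ and $a_{k,0}=1$, the system obeys

$$\begin{aligned}
F_{k,i}&=\max\{D_{k-1,i},D_{k,i-1}\}+a_{k,i-1}S_{k,i},\\
D_{k,i}&=\min\{F_{k,i},\tau_k+w_i\},\\
a_{k,i}&=a_{k,i-1}\mathbf 1\{F_{k,i}<\tau_k+w_i\}.
\end{aligned}\tag{2}$$

Here $D_{k,i}$ is the time by which stages $1,\dots,i$ are clear of all tasks up to $k$. It is nondecreasing in both indices.

The vectors $(D_{k,i}-\tau_k)_{i\le n}$ form a Markov chain on a compact set. Since $S$ has a density, the chain is Feller, so it has an ergodic stationary version. We work with any such version. It is unique for Poisson arrivals, because a gap longer than $w$ empties the system.

**Definition 2** (AoC and computation throughput [1]). Let $N(t)$ be the index of the latest valid task completed by time $t$. Then

$$c_{\rm hard}(t)=t-\tau_{N(t)},\qquad \Theta=\lim_{T\to\infty}\frac1T\int_0^Tc_{\rm hard}(t)\,dt,\qquad \Xi=\lambda\Pr(a_{0,n}=1).$$

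The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distributions and on parameters declared fixed, but not on $n$ or $w$.

### B. Basic Bounds

**Lemma 1.**

1. $\Theta\ge1/(2\Xi)$.
2. If $\lambda\ge1$, then $\Theta\ge cw_1-C$.
3. Let the arrivals be Poisson. Suppose that, given the variables of all tasks up to any task, the expected number of further tasks up to and including the next valid one is at most $N$. Then $\Theta\le w+(N+1)/\lambda$.

*Proof.* See Appendix A. ∎

## III. AoC under a Small Reserve

In this section $r\in[0,1)$ is fixed.

### A. General Bound for $\Xi$

A *chain* in a rectangular array is a set of cells that is totally ordered in the coordinatewise order. Let $G(b,L)$ be the largest total weight of a chain in a $b\times L$ array of independent copies of $S$. Put

$$\Lambda(\theta)=\log\mathbb Ee^{\theta X},\qquad \psi(\theta)=\max\{0,\log\mathbb Ee^{\theta(X-S)}\}.$$

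**Theorem 1.** Let $\lambda\ge1$. Fix integers $1\le b_1\le L$ and numbers $\eta\in(0,1]$, $\beta>0$ and $J>0$. Write $\varepsilon=b_1/L$ and $\theta(\sigma)=\beta/(1+\sqrt\sigma)$. Suppose that

$$\varepsilon\Lambda(\theta(\varepsilon))+\log\mathbb Ee^{-\theta(\varepsilon)(S-r)}\le-J,\tag{3}$$

and that for every integer $b\ge b_1$, with $\theta=\theta(b/L)$,

$$b\Lambda(\theta)+\lceil\eta b\rceil\psi(\theta)+\log\mathbb Ee^{-\theta(G(b,L)-rL)}\le-JL.\tag{4}$$

Then for every $J'<J$ there is a constant $C$ such that

$$\Xi\le C(1+w_1)^Ce^{-J'n}.$$

If $\lambda>1$, the factor $(1+w_1)^C$ can be omitted.

*Proof.* See Appendix B. ∎

The proof looks back from a valid task to the latest task that failed to complete each stage. The services completed since then must fit into the corresponding inter-arrival times. Condition (3) bounds the probability that one long gap, or a few, provide this time. Condition (4) does the same for a sustained slowdown of the arrivals.

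### B. Average AoC in M/M/1 Pipelines

**Theorem 2.** Consider an M/M/1 pipeline with $\lambda\ge1$, $r<1$ and deadlines $w=w(n)\ge n$. If $\lambda=1$, assume also that $\log w=o(n)$. With $\Gamma>0$ given by (1),

$$\Xi=e^{-\Gamma n+o(n)},\qquad \Theta=\big(w+e^{\Gamma n}\big)e^{o(n)}.$$

If $\lambda>1$, the infimum of $\Theta$ over all deadlines is $e^{\Gamma n+o(n)}$.

*Proof.* See Appendix C. ∎

**Remark 1.** For $r=0$,

$$e^{-\Gamma n}=(1+\lambda)^{-n}=\Pr\big(X_k>S_{k,1}+\dots+S_{k,n}\big).$$

On the exponential scale, the pipeline does no better than one that delivers a task only after an arrival gap longer than the task's entire service requirement. Raising the deadline from $n$ to $n^{100}$ does not change the exponent.

The collapse also occurs below capacity.

**Theorem 3.** Consider an M/M/1 pipeline with $\lambda<1$, $r<1$ and $w=\alpha n$, where $\alpha\ge1$ is fixed.

1. If $\alpha>1/(1-\lambda)$, then $\Xi\to\lambda$ and $\Theta=O(n)$.
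2. If $\alpha<1/(1-\lambda)$, then $\Xi\le e^{-cn}$ and $e^{cn}\le\Theta\le e^{Cn}$ for large $n$.

*Proof.* See Appendix D. ∎

**Remark 2.** If late tasks are served to completion, as in [1], the delay is concentrated around $n/(1-\lambda)$. The fraction of valid tasks therefore falls from one to zero at the same value of $\alpha$. Discarding with $r<1$ does not move this threshold.

### C. Extension: Average AoC in G/G/1 Pipelines

**Theorem 4.** Let Assumption 1 hold, with $\lambda\ge1$ and $r<1$. For every $n$ and every deadline,

$$\Xi\le C(1+w)^Ce^{-cn},\qquad \Theta\ge ce^{cn}.$$

If $\lambda>1$, the factor $(1+w)^C$ can be omitted.

*Proof.* See Appendix E. ∎

Periodic arrivals are included, so pacing the source does not prevent the collapse. At load one, the dependence on $w$ cannot be removed.

**Proposition 1.** Let Assumption 1 hold, with $\lambda=1$ and $r=0$. Then $\Xi\ge1-C^n/\sqrt w$.

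*Proof.* See Appendix F. ∎

Thus, at load one and with discarding at expiry, the largest number of stages for which $\Xi\ge1/2$ has order $\log w$.

## IV. AoC under a Large Reserve

### A. Average AoC in M/M/1 Pipelines

**Theorem 5.** Consider an M/M/1 pipeline with any $\lambda>0$, and fix $r_0>1$. There is a constant $C=C(\lambda,r_0)$ such that

$$\Theta\le w+Cn\qquad\text{whenever } r\ge r_0\text{ and }w\ge rn.$$

*Proof.* See Appendix G. ∎

**Remark 3.** Linear growth is the best possible. For fixed $\gamma>0$, the event $c_{\rm hard}(t)\le(1-\gamma)n$ requires a task that arrived in $[t-n,t]$ and has total service requirement at most $(1-\gamma)n$. This has probability at most $\lambda ne^{-cn}$, so $\Theta\ge(1-o(1))n$.

The rule in Theorem 5 uses only timestamps, the position of the stage and the mean service time. It needs no knowledge of the load.

### B. Computation Throughput

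**Proposition 2.** In an M/M/1 pipeline with $r>0$ and $w\ge rn$,

$$\Xi\ge\min\{\lambda,1\}-\frac nr.$$

*Proof.* See Appendix H. ∎

In particular, $r=w/n$ gives $\Xi\ge\min\{\lambda,1\}-n^2/w$ at every load.

## V. Conclusion and Future Directions

In a long M/M/1 pipeline at or above capacity, reserving less than one mean service time per remaining stage makes the AoC at least exponential, whatever the deadline. Reserving more than one makes linear AoC attainable. The negative half of this statement holds for all distributions that satisfy Assumption 1.

Three questions remain open:

1. What happens at the boundaries $r=1$ and $\alpha=1/(1-\lambda)$?
2. What is the exact exponent below capacity, or for non-exponential service?
3. How large are the $e^{o(n)}$ corrections in Theorem 2, which matter for short pipelines?

## Appendix A. Proof of Lemma 1

**Part 1.** The AoC is at least the time since the last valid completion. If $Y$ is a typical gap between valid completions, this time has average $\mathbb EY^2/(2\mathbb EY)\ge\mathbb EY/2=1/(2\Xi)$.

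**Part 2.** The slack $s_k=\tau_k+w_1-D_{k,1}$ at the first stage satisfies

$$s_k=\big(\min\{s_{k-1}+X_k,w_1\}-S_{k,1}\big)^+\in[0,w_1].\tag{5}$$

It vanishes exactly when task $k$ is discarded at that stage.

The tasks present at stage 1 are consecutive and are newer than every completed task. Hence $c_{\rm hard}(t)\ge\sum_kX_k\mathbf 1\{\tau_k\le t<D_{k,1}\}$. Averaging over time and using $s_k\le s_{k-1}+X_k$ gives

$$\Theta\ge\lambda\mathbb E[X_k(w_1-s_k)]\ge w_1-\mathbb Es_0-\lambda\mathbb EX^2.$$

Let $W_k=\sum_{u=0}^{k-1}(X_{-u}-S_{-u,1})$ and $N=\lceil w_1^2\rceil$. Iterating (5) gives

$$s_0\le\max\Big\{w_1+W_N,\ \max_{0\le k\le N}W_k\Big\}.$$

The walk $W$ is bounded above by its centered version. By Donsker's theorem, the right side is at most $w_1/2$ with probability at least $c$ when $w_1$ is large. Therefore $w_1-\mathbb Es_0\ge cw_1-C$.

**Part 3.** A valid task that arrived by time $t-w$ is complete by time $t$. So $\Theta-w$ is at most the average time since the last arrival of a valid task. This equals the average time until the next such arrival, because the two have the same integral over each gap.

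Let $Y_k$ be the time from $\tau_k$ to the arrival of the first valid task after task $k$. By Wald's identity, its mean given the tasks up to $k$ is at most $N/\lambda$. The average in question is therefore at most $\lambda\mathbb E[X_k^2/2+X_kY_k]\le(1+N)/\lambda$. ∎

## Appendix B. Proof of Theorem 1

Condition (3) implies $\Lambda(\theta(\varepsilon))<\infty$. Since $\mathbb E(X-S)\le0$, a Taylor expansion at zero gives

$$\psi(\theta)\le C\theta^2,\qquad0\le\theta\le\theta(\varepsilon).\tag{6}$$

Suppose that task $0$ is valid. We reverse both indices: column $k\ge1$ represents task $1-k$, and row $j$ represents stage $n+1-j$. Put

$$x_k=X_{1-k},\qquad y_{k,j}=S_{1-k,n+1-j},\qquad k_j=\min\{k\ge1:a_{-k,n+1-j}=0\}.$$

Then $1\le k_1\le\dots\le k_n$. Every cell of the region $\mathcal R=\{(k,j):1\le k\le k_j\}$ is a completed service.

**Step 1: The region is not too wide.** By (5), a block of consecutive tasks contains a discard at stage 1 whenever its increments $X_k-S_{k,1}$ sum to less than $-w_1$. By the central limit theorem, this has probability at least $1/3$ for blocks of length $\lceil C(1+w_1)^2\rceil$. Disjoint blocks are independent, so $k_n$ is finite, and

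$$\Pr(\text{task }0\text{ is valid},\ k_n>K)\le Ce^{-Jn}\tag{7}$$

for $K=\lceil C_1n(1+w_1)^2\rceil$ with $C_1$ large.

If task $0$ is valid and $k_n=k$, then (5) gives $0<s_0\le W_k$. For $\lambda>1$, Chernoff's bound gives $\Pr(W_k>0)\le e^{-ck}$. In that case (7) holds with $K=\lceil C_1n\rceil$.

From now on, assume $k_n\le K$.

**Step 2: An inequality for chains.** Suppose that $j=n$ or $k_{j+1}>k_j$, and put $i=n+1-j$. Task $-k_j$ entered stage $i$ and was discarded there, so $D_{-k_j,i}=\tau_{-k_j}+w_i$.

Let $\mathcal C$ be a chain in $\mathcal R$ that uses only rows $1,\dots,j$. At each of its cells, (2) holds with the full service time and without truncation. Since $D$ is nondecreasing in both indices,

$$D_{0,n}\ge D_{-k_j,i}+\sum_{(k,j')\in\mathcal C}y_{k,j'}.$$

Validity gives $D_{0,n}<\tau_0+w$. Hence

$$\sum_{(k,j')\in\mathcal C}y_{k,j'}<x_1+\dots+x_{k_j}+rj.\tag{8}$$

**Step 3: A coarse description of the region.** Put $k_0=0$, and let $f$ be the greatest convex minorant of the points $(j,k_j)$, $0\le j\le n$. Its slopes lie in $(0,K]$. At a vertex $0<j<n$ we have $k_{j+1}\ge f(j+1)>f(j)=k_j$. Thus (8) holds at every vertex other than $0$.

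Define

$$b_{l+1}=b_l+\lceil\eta b_l\rceil\le2b_l,\qquad \sigma_l=b_l/L.$$

Edges of $f$ with slope below $\sigma_1=\varepsilon$ form class $0$. Edges with slope in $[\sigma_l,\sigma_{l+1})$ form class $l\ge1$. Only the classes $0,\dots,B$ can occur, where $B\le C\log(2K)$.

Class $l$ occupies the rows in an interval $(j_{l-1},j_l]$, with $j_{-1}=0$. Put $m_l=j_l-j_{l-1}$, which may be zero. Each $j_l$ is a vertex of $f$.

Next we round the columns $k_{j_l}$ down to integers $t_l$. Fix $\gamma>0$, and let $\zeta\in(0,1)$ be a small constant to be chosen in Step 5. Put $t_0=k_{j_0}\le\varepsilon m_0$ and $h_l=\lceil\zeta\sigma_l\rceil$. For $l\ge1$:

- If $m_l=0$, put $t_l=t_{l-1}$.
- Otherwise, let $t_l$ be the largest element of $t_{l-1}+h_l\mathbb Z$ that does not exceed $k_{j_l}$.

Then $0\le k_{j_l}-t_l\le h_l-1\le\zeta\sigma_l$. For a nonempty class $l\ge1$, the difference $\Delta_l=t_l-t_{l-1}$ therefore satisfies

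$$0<\sigma_l(m_l-\zeta)\le\Delta_l\le\sigma_{l+1}m_l+\zeta\sigma_l.\tag{9}$$

Call $(m_l,t_l)_{l\le B}$ the *profile*. It is determined by the $2(B+1)$ nonnegative integers $m_l$, $t_0$ and $\Delta_l/h_l$. By (9), $\Delta_l/h_l\le3m_l/\zeta$, so these integers sum to at most $4n/\zeta$.

For any $z>0$, at most $e^{zM}(1-e^{-z})^{-d}$ vectors of $d$ nonnegative integers have sum at most $M$. Taking $z=\gamma\zeta/4$ shows that

$$\text{the number of possible profiles is at most } C^{B+1}e^{\gamma n}.\tag{10}$$

**Step 4: A chain for each profile.** Fix a possible profile. The variables defined below depend only on this profile and on the arrays $x,y$. All expectations are unconditional. Put $\theta_0=\theta(\varepsilon)$ and $\theta_l=\theta(\sigma_l)$ for $l\ge1$. This sequence is nonincreasing.

For class $0$, take the cells $(1,j)$ with $j\le j_0$.

For a nonempty class $l\ge1$, let $N_l=(\lfloor m_l/L\rfloor-1)^+$. For $u=1,\dots,N_l$, take a heaviest chain in the rectangle

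$$\big(t_{l-1}+(u-1)b_l,\ t_{l-1}+ub_l\big]\times\big(j_{l-1}+uL,\ j_{l-1}+(u+1)L\big].$$

Then add the cells $(k,j_l)$ with $t_{l-1}+N_lb_l<k\le t_l$. By (9) and $m_l\le(N_l+2)L$, the number of added cells satisfies

$$0\le\Delta_l-N_lb_l\le N_l\lceil\eta b_l\rceil+5b_l.$$

The cells chosen for all classes form one chain. This chain lies in $\mathcal R$ whenever $\mathcal R$ has the given profile. Indeed, in each row $j$ of the $u$th rectangle,

$$k_j\ge f(j)\ge k_{j_{l-1}}+\sigma_luL\ge t_{l-1}+ub_l.$$

With $t_{-1}=0$, define

$$Z_l=\sum_{t_{l-1}<k\le t_l}x_k+rm_l-(\text{weight of the cells chosen for class }l).$$

The $Z_l$ are independent. Condition (3) gives $\log\mathbb Ee^{\theta_0Z_0}\le-Jm_0$. For $l\ge1$, conditions (4) and (6), together with $b_l\theta_l^2\le L\beta^2$, give

$$\log\mathbb Ee^{\theta_lZ_l}\le-JLN_l+5b_l\psi(\theta_l)+2Lr\beta\le-Jm_l+C.$$

Since $\sum_lm_l=n$, Markov's inequality yields

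$$\Pr\Big(\sum_l\theta_lZ_l\ge-\gamma n\Big)\le C^{B+1}e^{-(J-\gamma)n}.\tag{11}$$

**Step 5: The rounding errors.** For a nonempty class $l\ge1$, let

$$M_l=\max_{0\le u<h_l}\ \sum_{k=t_l+1}^{t_l+u}(x_k-y_{k,j_l})\ge0.$$

Put $M_l=0$ for the other classes. By (9), each nonempty class $l\ge1$ has $\Delta_l\ge h_l$. Since $h_l$ is nondecreasing, the $M_l$ use disjoint columns and are independent.

Let $z_l=J\theta_l/\gamma\le J\beta/(\gamma\sqrt{\sigma_l})$. If $h_l=1$, then $M_l=0$. Otherwise $\sigma_l>1/\zeta$. By (6), we can choose $\zeta$ so small that every such $l$ satisfies

$$2z_l\le\theta(\varepsilon),\qquad (h_l-1)\psi(2z_l)\le\log2.$$

The maximal inequality for the exponential martingale gives $\Pr(M_l>v)\le2e^{-2z_lv}$. Hence $\mathbb Ee^{z_lM_l}\le3$, and

$$\Pr\Big(\sum_l\theta_lM_l>\gamma n\Big)\le3^Be^{-Jn}.\tag{12}$$

**Step 6: Conclusion.** Suppose that task $0$ is valid and $\mathcal R$ has the fixed profile. For a nonempty class $l$, take the chain chosen for classes $0,\dots,l$ and add the cells $(k,j_l)$ with $t_l<k\le k_{j_l}$. Inequality (8) at $j_l$ gives

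$$Z_0+\dots+Z_l>-M_l.$$

Summation by parts over the nonempty classes, with the nonincreasing weights $\theta_l$, gives $\sum_l\theta_lZ_l\ge-\sum_l\theta_lM_l$. So the event in (11) or the event in (12) occurs.

Combining this with (7) and (10),

$$\Xi/\lambda\le C^{B+1}e^{-(J-2\gamma)n}\le(2K)^{C}e^{-(J-2\gamma)n}.$$

Choose $\gamma<(J-J')/2$ and insert the value of $K$ from Step 1. The remaining power of $n$ is absorbed by the exponential. ∎

## Appendix C. Proof of Theorem 2

Let $\beta=\min\{\lambda,1/r-1\}$, with $\beta=\lambda$ if $r=0$. This is the maximizer in (1), so

$$0<\Gamma=\log(1+\beta)-r\beta<\beta(1-r).\tag{13}$$

**Step 1: The lower tail of $G$.** We use two published facts.

- For exponential weights of mean one, $G(b,L)$ is distributed as the squared operator norm of a $b\times L$ matrix of independent standard complex Gaussian entries [14].
- Let $u=\max\{b,L\}$ and $v=\min\{b,L\}$. That norm is distributed as the norm of a $v\times v$ bidiagonal matrix with independent positive entries [15]. The squared diagonal entries are unit-scale Gamma variables with shapes $u,\dots,u-v+1$. The squared subdiagonal entries have shapes $v-1,\dots,1$.

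As in [16], we bound the norm below by a test vector. For $p\le v$, take the unit vector that is constant on the first $p$ coordinates and zero elsewhere. The norm is at least $Y$, where $pY$ is the sum of the first $p$ diagonal entries and the first $p-1$ subdiagonal entries.

The square root $\xi$ of a Gamma variable with integer shape $k$ is a $2^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives

$$\mathbb Ee^{-z(\xi-\mathbb E\xi)}\le e^{z^2/4},\qquad \sqrt{k-1/2}\le\mathbb E\xi\le\sqrt k.$$

With $g=\sqrt b+\sqrt L$ and $\bar y=\mathbb EY$, it follows that $0\le g-\bar y\le\sqrt L/p+2\sqrt p$.

Let $\theta=\theta(b/L)$, so that $\theta g=\beta\sqrt L$. Using $Y^2\ge\bar y^2+2\bar y(Y-\bar y)$ and then $\bar y^2\ge g^2-2g(g-\bar y)$, we obtain

$$\log\mathbb Ee^{-\theta G(b,L)}\le-\theta\bar y^2+\frac{2\theta^2\bar y^2}{p}\le-\theta g^2+\frac{2\beta(1+\beta)L}{p}+4\beta\sqrt{pL}.\tag{14}$$

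**Step 2: The upper bound on $\Xi$.** For $\sigma>0$, put $t=1/(1+\sqrt\sigma)$, so that $\theta(\sigma)=\beta t\le\lambda t$. By convexity and $\lambda\ge1$,

$$\sigma\Lambda(\beta t)\le\frac\beta\lambda\,\sigma\log\frac1{1-t}\le\beta\sqrt\sigma,\qquad \psi(\beta t)\le\log\frac1{1-t^2}\le\frac1\sigma.$$

The first bound shows that the left side of (3) tends to $-\Gamma$ as $\varepsilon\to0$. Given $J\in(0,\Gamma)$, fix a small rational $\varepsilon$ for which (3) holds.

For $\sigma=b/L\ge\varepsilon$, we have $\theta g^2=\beta L(1+\sqrt\sigma)$. If $p\le\varepsilon L$, then by (14) the left side of (4), divided by $L$, is at most

$$-\beta(1-r)+\eta+\frac1{\varepsilon L}+\frac{2\beta(1+\beta)}p+4\beta\sqrt{p/L}.$$

Choose $\eta$ small, then $p$ large, and then $L$ large with $\varepsilon L$ an integer. By (13), condition (4) holds.

Since $J<\Gamma$ was arbitrary, Theorem 1 gives $\Xi\le e^{-\Gamma n+o(n)}$ under the stated hypotheses. For $\lambda>1$, this bound is uniform over all deadlines.

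**Step 3: The lower bound on $\Xi$.** This step holds for every $\lambda>0$. Since $D_{k-1,j}\le\tau_k-X_k+w_j$, recursion (2) shows that task $k$ is valid if, for all $j\le i\le n$,

$$\sum_{l=j}^iS_{k,l}<X_k+r(i-j),\qquad \sum_{l=1}^iS_{k,l}<w_i.\tag{15}$$

Let $\nu=1/(1+\beta)\in[r,1)$. Consider the event

$$\max_{i\le n}\Big|\sum_{l=1}^iS_{k,l}-\nu i\Big|\le2\sqrt n,\qquad X_k>(\nu-r)n+4\sqrt n+1.$$

It implies (15) when $w\ge n$ and $n$ is large.

If the services had rate $1+\beta$, the first condition would have probability at least $3/4$, by Kolmogorov's inequality. Changing the measure back, the probability of the event is at least

$$\exp\Big\{n\big[-\log(1+\beta)+\beta\nu-\lambda(\nu-r)\big]-C\sqrt n\Big\}=e^{-\Gamma n-C\sqrt n}.$$

The equality uses $(\lambda-\beta)(\nu-r)=0$.

The event depends only on the variables of task $k$. By part 3 of Lemma 1,

$$\Xi\ge\lambda e^{-\Gamma n-C\sqrt n},\qquad \Theta\le w+e^{\Gamma n+C\sqrt n}.\tag{16}$$

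The matching lower bounds on $\Theta$ follow from Step 2 and parts 1 and 2 of Lemma 1, since $w_1\ge(1-r)w$ when $w\ge n$. For the upper bound on the infimum over deadlines, take $w=n$ in (16). ∎

## Appendix D. Proof of Theorem 3

Let $\delta=1-\lambda$. Let $G_{k,u,i}$ be the largest weight of a chain among tasks $k-u,\dots,k$ and stages $1,\dots,i$. Without discarding, the stationary delay through the first $i$ stages is

$$T_{k,i}=\sup_{u\ge0}\big\{G_{k,u,i}-(\tau_k-\tau_{k-u})\big\}.\tag{17}$$

It is distributed as a sum of $i$ independent exponential variables of rate $\delta$ [17, Ch. 2]. Hence, for each fixed $\gamma>0$,

$$\Pr\big(|T_{k,i}-i/\delta|>\gamma n\big)\le2e^{-cn},\qquad i\le n.\tag{18}$$

A maximal chain counted in $G_{k,u,n}$ has $u+n$ cells. The number of such chains is $\binom{u+n-1}{u}\le z^{-n}(1-z)^{-u}$ for any $z\in(0,1)$. Since $\lambda<1$, we can choose small $\theta,z>0$ with $(1-z)(1-\theta)(1+\theta/\lambda)>1$. Summing over chains gives

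$$\mathbb E\exp\big\{\theta\big[G_{k,u,n}-(\tau_k-\tau_{k-u})\big]\big\}\le C^ne^{-cu}.\tag{19}$$

Fix $N=\lceil C_1n\rceil$ such that the right side of (19), summed over $u\ge N$, is at most $e^{-n}$.

Let $T^{(v)}_{k,i}$ be (17) restricted to $u<v$. Unroll (2) over $v$ tasks, and use $D_{k-v,j}\le\tau_{k-v}+w_i$ for $j\le i$. This gives

$$F_{k,i}-\tau_k\le\max\big\{T^{(v)}_{k,i},\ w_i+G_{k,v-1,n}-(\tau_k-\tau_{k-v})\big\}.\tag{20}$$

Letting $v\to\infty$ and using (19), we also get $F_{k,i}-\tau_k\le T_{k,i}$ almost surely.

**Part 1.** If $\alpha>1/\delta$, then $w_i-i/\delta\ge(\alpha-1/\delta)n$ for every $i\le n$. Take $v=N$ in (20). By (18) and (19), with probability at least $1-Ce^{-cn}$ the right side is less than $w_i$ for every $i$. On this event task $k$ is valid, so $\Xi\to\lambda$.

The event depends only on tasks $k-N+1,\dots,k$. For large $n$, the conditional expected number of tasks until the next valid one is therefore at most $2N$. Part 3 of Lemma 1 gives $\Theta=O(n)$.

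**Part 2.** If $\alpha<1/\delta$, the equation $y/\delta=\alpha-r(1-y)$ has a solution $y^*\in(0,1)$. Since $r<1$, we can choose $y\in(0,y^*)$ with $y/\delta+1-y>\alpha$. Put $m=\lfloor yn\rfloor$.

By (18), (19) and Chernoff's bound, the following hold together with probability at least $1-Ce^{-cn}$:

1. $T_{k,i}<w_i$ for all $-N\le k\le0$ and $i\le m$.
2. The supremum defining $T_{0,m}$ is attained at some $u\le N$.
3. $T_{0,m}+\sum_{i>m}S_{0,i}>w$.

By the first property, none of the tasks $-N,\dots,0$ is discarded in the first $m$ stages. The second then gives $D_{0,m}\ge\tau_0+T_{0,m}$. By the third, task $0$ cannot be valid.

Thus $\Xi\le Ce^{-cn}$. The two bounds on $\Theta$ follow from part 1 of Lemma 1 and from (16). ∎

## Appendix E. Proof of Theorem 4

Choose an integer $L$ with $(1-r)L\ge2$, and take $b_1=\eta=1$. We verify (3) and (4) for small $\beta$ and $J$.

The function $\Lambda(\theta)/L+\log\mathbb Ee^{-\theta(S-r)}$ vanishes at zero. Its right derivative there is $1/(\lambda L)-(1-r)<0$. So the left side of (3) is negative for small $\beta$.

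For (4), consider a $b\times L$ array $(y_{k,j})$ of copies of $S$. Put

$$R=\sum_{k=1}^by_{k,2}+\sum_{j=3}^Ly_{b,j},\qquad V=\min\Big\{\sqrt b,\ \Big(\sum_{k=1}^b(y_{k,1}-y_{k,2})\Big)^+\Big\}.$$

The heavier of the first two rows, followed by the cells $(b,3),\dots,(b,L)$, is a chain. Hence $G(b,L)\ge R+V$. Also $\mathbb ER=b+L-2\ge b+rL$. Therefore

$$G(b,L)-rL\ge b+\sqrt b\,U,\qquad U=\frac{R-\mathbb ER+V}{\sqrt b}.$$

Since $S$ is not constant, the central limit theorem gives $\inf_b\mathbb EU>0$. Since $S\ge0$, we have $\mathbb Ee^{-z(S-1)}\le e^{z^2\mathbb ES^2/2}$ for $z\ge0$. Together with the finite variance, this gives $\sup_b\mathbb E[U^2e^{\max\{-U,0\}}]<\infty$. By Taylor's formula,

$$\log\mathbb Ee^{-xU}\le-cx+Cx^2,\qquad 0\le x\le1,$$

uniformly in $b$.

Take $x=\theta\sqrt b$, where $\theta=\theta(b/L)$. Then $\beta/2\le x\le\beta\sqrt L$. For small $\beta$, we have $b\Lambda(\theta)\le b\theta+Cx^2$ and $b\psi(\theta)\le Cx^2$. So the left side of (4) is at most $-cx+Cx^2$, with constants independent of $b$ and $\beta$. For small $\beta$, this is at most $-c\beta/4$ for every $b$.

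Theorem 1 now gives $\Xi\le C(1+w_1)^Ce^{-cn}$, without the factor $(1+w_1)^C$ if $\lambda>1$. By Lemma 1,

$$\Theta\ge\max\big\{cw_1-C,\ c(1+w_1)^{-C}e^{cn}\big\}.$$

The right side is at least $c'e^{c'n}$ for some $c'>0$, uniformly in $w_1$. ∎

## Appendix F. Proof of Proposition 1

For $r=0$, the slacks $s_{k,i}=\tau_k+w-D_{k,i}$ satisfy $s_{k,0}=w$ and

$$s_{k,i}=(m_{k,i}-S_{k,i})^+,\qquad m_{k,i}=\min\{s_{k-1,i}+X_k,\ s_{k,i-1}\}.$$

Let $u_i=\mathbb E(1+s_{k,i})^{-1/2}$. An invalid task has $s_{k,n}=0$, so $1-\Xi\le u_n$. Since $u_0\le w^{-1/2}$, it suffices to prove $u_i\le Cu_{i-1}$ with $C$ independent of $i$.

Put $(a,b)=(s_{k,i-1},m_{k,i})$, so that $0\le b\le a$. Let $(a',b')$ be the same pair for task $k+1$. Then

$$a'\le(a+\xi)^+,\qquad b'=\min\{\tilde b,a'\},\qquad \tilde b=(b-S_{k,i})^++X_{k+1},$$

where $\xi=X_{k+1}-S_{k+1,i-1}$ for $i\ge2$ and $\xi=0$ for $i=1$. The variables $S_{k,i}$, $X_{k+1}$ and $\xi$ are jointly independent of $(a,b)$.

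Define

$$H(x,y)=\big((x^+)^2+(y^+)^2\big)^{3/4},\qquad \Psi(x,y)=(y^+)^{3/2}-2H(x,y).$$

The function $\Psi$ is nonincreasing in $x$. It is also nonincreasing in $y$ on $y\ge x\ge0$. Therefore

$$\Psi(a',b')\ge\Psi(a',\tilde b)\ge\Psi(a+\xi,\tilde b).\tag{21}$$

We estimate the two terms of $\Psi(a+\xi,\tilde b)$ conditionally on $(a,b)$.

For the first term, $\tilde b\ge(b+X_{k+1}-S_{k,i})^+$. The increment has mean zero and exceeds some positive constant with positive probability. The function $(y^+)^{3/2}$ is convex, with second derivative $\frac34y^{-1/2}$ for $y>0$. Hence

$$\mathbb E\tilde b^{3/2}\ge b^{3/2}+c(1+b)^{-1/2}.$$

For the second term, $\nabla H$ is globally Hölder continuous of order $1/2$. Within distance $a/2$ of $(a,b)$, it is Lipschitz with constant $Ca^{-1/2}$. So the first-order Taylor remainder for an increment $v$ is at most $C(1+|v|^2)(1+a)^{-1/2}$. The increment $(\xi,\tilde b-b)$ has a bounded second moment. Moreover,

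$$\mathbb E\xi=0,\qquad \mathbb E(\tilde b-b)=\mathbb E(S-b)^+\le\frac C{1+b},\qquad 0\le\partial_yH(a,b)\le\frac{C(1+b)}{\sqrt{1+a}}.$$

It follows that $\mathbb EH(a+\xi,\tilde b)\le H(a,b)+C(1+a)^{-1/2}$.

Take expectations in (21). Stationarity gives $\mathbb E(1+b)^{-1/2}\le Cu_{i-1}$. Finally, $1+b\le(1+s_{k,i})(1+S_{k,i})$, so

$$u_i\le\mathbb E(1+S)^{1/2}\,\mathbb E(1+b)^{-1/2}\le Cu_{i-1}.$$

∎

## Appendix G. Proof of Theorem 5

Let $d_k\in\{1,\dots,n\}$ be the last stage that task $k$ enters. Define

$$P_k=\max_{l<k}\{d_l-(\tau_k-\tau_l)\},\qquad j_k=\max\{1,\lceil P_k\rceil\}\le n.$$

Call task $k$ a *candidate* if it enters stage $j_k$. Let $\mathcal F_k$ be generated by the variables of the tasks up to $k$.

**Step 1: Candidates recur.** If task $k$ is not a candidate, then $d_k<P_k$, and so $P_{k+1}=P_k-X_{k+1}$. Thus, between candidates, $P$ starts at or below $n$ and decreases at unit rate in time. A task with $P_k\le1$ is always a candidate. Given $\mathcal F_k$, the expected number of further tasks up to the next candidate is therefore at most $\lambda n+1$.

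**Step 2: A sufficient condition for a candidate to be valid.** Condition on $\mathcal F_{k-1}$ and $X_k=x$. This determines $j=j_k$.

A candidate enters stage $j$ by time $\tau_k+w_j-r$; for $j=1$ this uses $w_1\ge r$. Earlier tasks have left stage $j$ by time $\tau_k+w_j-x$. If an earlier task $l$ enters stage $j+v$, then $\tau_k-\tau_l\ge v$ by the definition of $j_k$. So that stage is clear of earlier tasks by time $\tau_k+w_{j+v}-v$.

Extend the service times of task $k$ beyond stage $n$ by independent copies, and put

$$\xi_v=\sup_{u\ge v}\Big\{\sum_{l=v}^uS_{k,j+l}-r_0(u-v)\Big\},\qquad v\ge0.$$

Since $w_{j+u}-w_{j+v}\ge r_0(u-v)$, a candidate is valid whenever

$$\xi_0<\min\{x,1\}\quad\text{and}\quad\xi_v<v\ \text{ for all }v\ge1.\tag{22}$$

**Step 3: The probability of success.** Each $\xi_v$ is distributed as the stationary sojourn time in a D/M/1 queue with inter-arrival time $r_0$ and service rate one. This law is exponential, with rate $\theta\in(0,1)$ solving $1-\theta=e^{-r_0\theta}$ [18].

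The events in (22) are decreasing in the independent service times. By Harris's inequality [19], they are positively correlated. Their intersection therefore has probability at least

$$\phi(x)=\big(1-e^{-\theta\min\{x,1\}}\big)\prod_{v\ge1}\big(1-e^{-\theta v}\big)>0.$$

Being a candidate depends only on the services before stage $j$, so it is conditionally independent of (22). Let $\pi(x)$ be its conditional probability.

For fixed services and a fixed past, increasing $x$ cannot increase $j_k$. It also moves all earlier tasks earlier relative to $\tau_k$, so it cannot decrease $d_k$. Thus $\pi$ is nondecreasing, as is $\phi$. Chebyshev's association inequality gives

$$\Pr(k\text{ is valid}\mid\mathcal F_{k-1})\ge p_0\Pr(k\text{ is a candidate}\mid\mathcal F_{k-1}),\tag{23}$$

where $p_0=\mathbb E\phi(X)>0$ depends only on $\lambda$ and $r_0$.

**Step 4: Conclusion.** Start after any task, and sum (23) up to the next valid task. The expected number of candidates in this period is at most $1/p_0$. Applying Step 1 at the start and after each candidate, the expected number of tasks in the period is at most $(1+1/p_0)(\lambda n+1)$. Part 3 of Lemma 1 completes the proof. ∎

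## Appendix H. Proof of Proposition 2

We use the standard balance equation for the squared workload. Fix a stage $i$. Generate upstream services by exponential clocks, and reveal a task's requirement at stage $i$ when it enters. If $i\ge2$, or if $i=1$ and $\lambda\le1$, tasks enter with conditional intensity at most one.

Let $V\le w$ be the time that the stage needs to clear the tasks now present. Between entries, $V^2$ decreases at rate $2V$.

An entering task has a time $d\ge\max\{r,V\}$ left until it would be discarded at this stage. It changes $V$ to $\min\{V+S,d\}$. The jump in $V^2$ is therefore at most

$$2VS+S^2-2r(V+S-d)^+.$$

By memorylessness, the conditional mean of $(V+S-d)^+$ equals the conditional probability that the task is discarded at this stage. If $\ell_i$ is the rate of such discards, stationarity gives

$$2\mathbb EV\le2\mathbb EV+2-2r\ell_i.$$

Hence $\ell_i\le1/r$.

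It remains to treat $i=1$ with $\lambda>1$. The output rate of this stage is $\Pr(V>0)$. The map $V\mapsto\min\{V+S,w_1\}$ is monotone and never lowers $V$, so adding arrivals cannot decrease this probability. The output rate is thus at least its value for $\lambda=1$, which is at least $1-1/r$.

In every case, stage 1 passes on tasks at rate at least $\min\{\lambda,1\}-1/r$. Each later stage removes tasks at rate at most $1/r$, which proves the bound. ∎
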